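# A SHORT PROOF AND A CORRECTION OF CADRE'S CONVERGENCE THEOREM FOR THE $L_1$-MEDIAN IN A SEPARABLE DUAL SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ take its values in a separable dual Banach space and have a unique $L_1$-median. Given probability measures converging weakly to the law of $X$, Cadre (2001) studied two estimators of this median: one minimizes the associated criterion over the whole space, the other over an independent sample of $X$. We derive the weak* convergence of the first, and of the second when the median lies in the support of the law, from one elementary lemma. Under this support condition, the lemma even gives convergence in norm. Cadre also stated that the condition is necessary for almost sure weak* convergence of the second estimator. We show that this is false in $\ell_2$. The condition is necessary for norm convergence, and also for weak* convergence if the support is sequentially weak* closed.

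**AMS subject classification:** 62G05; 62G20; 60B10.

**Key-words and phrases:** $L_1$-median, medoid, strong consistency, weak* topology.

## 1. Introduction

Consider a real Banach space $(E,\|\cdot\|)$ and a Borel random variable $X$ in $E$. The $L_1$-medians of $X$ are the minimizers of

$$\varphi(\alpha)=\mathbb E\,[\|X-\alpha\|-\|X\|],\qquad \alpha\in E.$$

The integrand is bounded by $\|\alpha\|$, so no moment is required. Valadier (1984) and Kemperman (1987) gave conditions for existence, and the latter also studied uniqueness and, in finite dimension, consistency.

Cadre (2001, Theorem 1) treated a separable dual space in which $X$ has a single median $\alpha_0$. His theorem makes three assertions about the estimators $\beta_n$ and $X_{T_n}$ recalled in Section 2:

* (a) $\beta_n$ converges weak* to $\alpha_0$;
* (b) $X_{T_n}$ converges weak* to $\alpha_0$ almost surely if every ball around $\alpha_0$ has positive probability;
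* (c) the condition in (b) is also necessary.

Passeggeri and Reid (2022) extended (a) to geometric quantiles. Romon (2022) studied approximate empirical quantiles by variational convergence, and proved norm consistency in a class of spaces containing the separable uniformly convex ones. Jaffe (2024) developed a general theory of Fréchet means in metric spaces equipped with a weak convergence, which covers (a) (see his Theorem 3.7 and Remark 3.8). The estimator $X_{T_n}$ is now called a medoid. For its consistency in metric spaces, see Arias-Castro and Jiang (2020), Jaffe (2022) and Bulté and Sørensen (2023).

Here we prove (a) and (b) under Cadre's hypotheses, with norm convergence in (b). **Assertion (c) is false as stated.** We give a counterexample and two valid replacements. We have not found this counterexample, or the norm convergence in (b) for an arbitrary separable dual space, in the literature.

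The original proof uses a uniform asymptotic estimate of the criteria at infinity, the bounded Lipschitz metric, a separate boundedness argument for each estimator, and the Borel–Cantelli Lemma. We replace all this by one deterministic lemma, which uses nothing about the approximating measures beyond the definition of weak convergence. It needs no uniform convergence of the criteria, no tightness or representation theorem, and no theory of variational convergence.

Two ideas are borrowed. The scheme (bound the sequence, extract a limit, identify it, then improve the convergence using distances) is the direct method of the calculus of variations. It is laid out by Jaffe (2024), and its first three steps are already in Cadre (2001). Taking an infimum over the tail of a sequence is the device used by Feinberg, Kasyanov and Zadoianchuk (2014) to prove Fatou's Lemma for varying measures, a result going back to Serfozo (1982). We do not need their lemma: here the infimum is the distance to a set, so it is already continuous.

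Section 2 states the results and Section 3 proves them. Section 4 draws some consequences for strong convergence.

## 2. Notations, hypotheses and main results

Throughout, $E=F^*$ is separable, $F$ being a Banach space, and $X$ has exactly one $L_1$-median $\alpha_0$. The symbol $\to^*$ stands for weak* convergence, and $B(e,r)$ for the closed ball with centre $e$ and radius $r$. We use two textbook facts (Dunford and Schwartz (1958)):

* every bounded sequence in $E$ has a weak* convergent subsequence (Banach–Alaoglu; $F$ is separable since its dual is);
* if $e_n\to^* e$, then $\|e\|\le\liminf_n\|e_n\|$.

Write $\mu$ for the law of $X$ and

$$S=\{x\in E:\ \mu(B(x,\varepsilon))>0\ \text{ for all }\varepsilon>0\}$$

for its support. This set is norm closed, and $\mu(S)=1$ by separability. The condition in (b) reads $\alpha_0\in S$.

Let $\{\mu_n,n\ge1\}$ be Borel probability measures on $E$ such that $\int g\,d\mu_n\to\int g\,d\mu$ for every bounded norm continuous function $g$, and put

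$$\varphi_n(\alpha)=\int(\|x-\alpha\|-\|x\|)\,\mu_n(dx).$$

The integrand is bounded and continuous, so $\varphi_n(\alpha)\to\varphi(\alpha)$ for every $\alpha\in E$. Note also that $\varphi$ is 1-Lipschitz and that $\varphi(\alpha_0)\le\varphi(0)=0$.

**The first approximating sequence**

We take for $\beta_n$ any minimizer of $\varphi_n$ over $E$. Minimizers exist in the dual of a separable space (Kemperman (1987), Theorem 3.6). This fact serves only to define $\beta_n$.

**The second approximating sequence**

Given independent copies $X_1,X_2,\dots$ of $X$, we take for $T_n$ any index minimizing $\varphi_n(X_k)$ over $k\in\{1,\dots,n\}$.

**Theorem 1** *Under the above hypotheses:*

*i) $\beta_n\to^*\alpha_0$.*

*ii) If $\alpha_0\in S$, then with probability 1 (w.p. 1) $\|X_{T_n}-\alpha_0\|\to0$, and in particular $X_{T_n}\to^*\alpha_0$. If $\alpha_0\notin S$, then w.p. 1 $\inf_n\|X_{T_n}-\alpha_0\|>0$.*

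*iii) If $S$ is sequentially weak\* closed, then $X_{T_n}\to^*\alpha_0$ w.p. 1 if and only if $\alpha_0\in S$.*

The extra hypothesis in iii) cannot be dropped.

**Proposition 1** *There is a bounded random variable $X$ in $\ell_2$, with unique $L_1$-median $0$, such that $P(X\in B(0,1))=0$ and yet $X_{T_n}\to^*0$ w.p. 1. This holds for every sequence $\mu_n$ converging weakly to $\mu$ and every choice of $T_n$.*

**Remark 1** By ii), Cadre's equivalence becomes true once weak* convergence is replaced by norm convergence. By iii), it is true as stated when $E$ is finite dimensional or $S$ is norm compact. His argument for (c) shows that $X_{T_n}$ stays outside a ball around $\alpha_0$, which in infinite dimension does not prevent weak* convergence.

**Remark 2** All the arguments below are pathwise. The results therefore hold w.p. 1 for random measures $\mu_n$, possibly depending on the sample, which converge weakly to $\mu$ w.p. 1. This includes the empirical measures $n^{-1}\sum_{i\le n}\delta_{X_i}$ (Dudley (1989), Theorem 11.4.1).

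## 3. Proofs

**Lemma 1** *Let $\{a_n,n\ge1\}$ be a sequence in $E$ with $\limsup_n\varphi_n(a_n)\le\varphi(\alpha_0)$. Then $a_n\to^*\alpha_0$, and $\|s-a_n\|\to\|s-\alpha_0\|$ for every $s\in S$.*

**Proof** Fix $s\in S$. The hypotheses pass to every subsequence of $(\mu_n,a_n)$, so it is enough to obtain the two limits along some subsequence.

Choose $R>0$ with $\int\min(1,\|x\|/R)\,\mu(dx)<1/4$. The same inequality holds for $\mu_n$ when $n$ is large. If $n$ is large and $\|a_n\|\ge R$, the triangle inequality $\|x-a_n\|-\|x\|\ge\|a_n\|-2\min(\|a_n\|,\|x\|)$ gives

$$\varphi_n(a_n)\ge\|a_n\|\Big(1-2\int\min(1,\|x\|/R)\,\mu_n(dx)\Big)\ge R/2.$$

Since $\varphi(\alpha_0)\le0$, this happens for finitely many $n$ only. Passing to a subsequence, we may thus assume that $\|a_n\|\le R$ for all $n$ and that $a_n\to^*a$ for some $a\in E$.

Define the 1-Lipschitz functions

$$d_k(x)=\inf_{n\ge k}\|x-a_n\|,\qquad d(x)=\lim_k d_k(x)=\liminf_n\|x-a_n\|,$$

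and note that $d(x)\ge\|x-a\|$. The function $d_k(x)-\|x\|$ is continuous and bounded in absolute value by $R$, and it is at most $\|x-a_n\|-\|x\|$ for $n\ge k$. Hence

$$\int(d_k(x)-\|x\|)\,\mu(dx)=\lim_n\int(d_k(x)-\|x\|)\,\mu_n(dx)\le\limsup_n\varphi_n(a_n)\le\varphi(\alpha_0).$$

Letting $k\to\infty$, we get by bounded convergence

$$\varphi(\alpha_0)\le\varphi(a)\le\int(d(x)-\|x\|)\,\mu(dx)\le\varphi(\alpha_0).$$

Both conclusions follow from equality in this chain. First, $a=\alpha_0$ by uniqueness of the median. Second, the continuous nonnegative function $d(x)-\|x-\alpha_0\|$ has $\mu$-integral zero, so it vanishes on $S$. Thus $\liminf_n\|s-a_n\|=\|s-\alpha_0\|$, and a further subsequence realizes this lower limit. □

**Proof of Theorem 1** i) Lemma 1 applies, since $\varphi_n(\beta_n)\le\varphi_n(\alpha_0)\to\varphi(\alpha_0)$.

ii) Suppose that $\alpha_0\in S$. By independence, each ball $B(\alpha_0,1/j)$ contains some $X_k$ w.p. 1, so that $\inf_k\|X_k-\alpha_0\|=0$ w.p. 1. Fix such an outcome. For each $k$,

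$$\limsup_n\varphi_n(X_{T_n})\le\lim_n\varphi_n(X_k)=\varphi(X_k)\le\varphi(\alpha_0)+\|X_k-\alpha_0\|.$$

Taking the infimum over $k$ shows that Lemma 1 applies to $a_n=X_{T_n}$. With $s=\alpha_0$, it gives $\|X_{T_n}-\alpha_0\|\to0$.

Suppose that $\alpha_0\notin S$. W.p. 1 every $X_{T_n}$ lies in the closed set $S$, which is at positive distance from $\alpha_0$.

iii) Sufficiency is contained in ii). For necessity, w.p. 1 every $X_{T_n}$ lies in $S$, and then so does the weak* limit of this sequence. □

**Proof of Proposition 1** Let $\{e_k,k\ge1\}$ be the canonical basis of $\ell_2$, and set

$$p_k=2^{-k},\qquad r_k=1+2p_k,\qquad x_k=r_ke_k.$$

Let $X$ take each of the values $x_k$ and $-x_k$ with probability $p_k/2$. Then $1<\|X\|\le2$. By symmetry,

$$\varphi(\alpha)=\mathbb E\Big[\frac{\|X-\alpha\|+\|X+\alpha\|}{2}-\|X\|\Big].$$

The integrand is nonnegative, and it is positive unless $\alpha$ is a multiple of $X$. No $\alpha\ne0$ is a multiple of both $e_1$ and $e_2$, so $0$ is the only median.

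Put $\psi(r)=\sum_jp_j\big(\sqrt{r_j^2+r^2}-r_j\big)$. Orthogonality gives

$$\varphi(\pm x_k)=\psi(r_k)-(\sqrt2-1)\,p_kr_k,$$

which tends to $\psi(1)$ as $k\to\infty$. Since $r_j\le2$ for all $j$, we have $\psi'\ge1/\sqrt5$ on $[1,2]$, and therefore

$$\varphi(\pm x_k)-\psi(1)\ge2p_k\Big(\frac1{\sqrt5}-(\sqrt2-1)\Big)>0.$$

So the infimum of $\varphi$ over the atoms is approached as $k\to\infty$ and is not attained.

W.p. 1, the set of values of the sequence $\{X_i,i\ge1\}$ is exactly the set of atoms. Fix such an outcome and an integer $K\geq 1$. Choose $m$ with $\varphi(x_m)<\varphi(\pm x_k)$ for all $k\le K$. For $n$ large, $x_m$ belongs to $\{X_1,\dots,X_n\}$ and $\varphi_n(x_m)<\varphi_n(\pm x_k)$ for all $k\le K$. Consequently $X_{T_n}\in\{\pm x_k:k>K\}$ for $n$ large. As $K$ is arbitrary and $x_k\to^*0$, we conclude that $X_{T_n}\to^*0$. □

## 4. Applications

### 4.1 Strong convergence of the first sequence

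Say that $E$ has the sequential weak* Kadec–Klee property if $u_n\to^*u$ and $\|u_n\|\to\|u\|$ together imply $\|u_n-u\|\to0$. Hilbert spaces and the spaces $L_p$, $1<p<\infty$, are examples.

**Corollary 1** *Under the hypotheses of Section 2, $\|\beta_n-\alpha_0\|\to0$ in each of the following cases:*

*i) $\alpha_0\in S$;*

*ii) $E$ has the sequential weak\* Kadec–Klee property.*

**Proof** For every $s\in S$, Lemma 1 gives $s-\beta_n\to^*s-\alpha_0$ and $\|s-\beta_n\|\to\|s-\alpha_0\|$. In case i), take $s=\alpha_0$. In case ii), any $s\in S$ will do. □

Case ii) is known: see Jaffe (2024), and also Romon (2022). Case i) places no condition on the geometry of the norm.

### 4.2 The case $E=L_2(\mathbb R)$

Assuming $\alpha_0\in S$, Cadre (2001, Corollary 1) proved by Fourier analysis that $\|X_{T_n}-\alpha_0\|\to0$ w.p. 1. He required the paths of $X$ to be absolutely continuous and supported in a fixed bounded set, with derivatives uniformly bounded in $L_2(\mathbb R)$. Theorem 1 ii) shows that all these requirements on the paths can be removed.

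## References

E. Arias-Castro, H. Jiang (2020). On the consistency of metric and non-metric K-medoids, arXiv:2010.09906.

M. Bulté, H. Sørensen (2023). Medoid splits for efficient random forests in metric spaces, arXiv:2306.17031.

B. Cadre (2001). Convergent estimators for the $L_1$-median of a Banach valued random variable, *Statistics*, **35**, 509-521.

R.M. Dudley (1989). *Real Analysis and Probability*, Wadsworth.

N. Dunford, J.T. Schwartz (1958). *Linear Operators, Part I*, Interscience.

E.A. Feinberg, P.O. Kasyanov, N.V. Zadoianchuk (2014). Fatou's lemma for weakly converging probabilities, *Theory Probab. Appl.*, **58**, 683-689; arXiv:1206.4073.

A.Q. Jaffe (2022). Asymptotic theory of geometric and adaptive $k$-means clustering, arXiv:2202.13423.

A.Q. Jaffe (2024). Fréchet means in infinite dimensions, arXiv:2410.17214 (version of June 2026).

J.H.B. Kemperman (1987). The median of a finite measure on a Banach space, in *Statistical Data Analysis Based on the $L_1$-Norm and Related Methods*, Y. Dodge (Ed.), North-Holland, 217-230.

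R. Passeggeri, N. Reid (2022). A universal robustification procedure, arXiv:2206.06998.

G. Romon (2022). Statistical properties of approximate geometric quantiles in infinite-dimensional Banach spaces, arXiv:2211.00035.

R. Serfozo (1982). Convergence of Lebesgue integrals with varying measures, *Sankhyā Ser. A*, **44**, 380-402.

M. Valadier (1984). La multi-application médianes conditionnelles, *Z. Wahrsch. Verw. Gebiete*, **67**, 279-282.
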